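# Paying with Privacy: Near-Optimal Epsilon Voting for Users Who Value Their Own Privacy Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—In epsilon voting, introduced by Kohli and Laskowski, the users of a differentially private system elect its privacy parameter. With unrestricted preferences and no money, truthful mechanisms in that model cannot approximate optimal welfare. The model leaves out the harm that a user suffers from what the election leaks about her. We show that this harm can do the work of money. Suppose that $n$ users have utilities in $[0,1]$ over $k$ values. Each subtracts an unknown function of her own privacy loss, scaled so that one $\beta$-private randomized response costs her $c$, where $0<c\le\beta\le1$. We construct a truthful, anonymous, $\beta$-differentially private mechanism without payments whose welfare, net of this harm, is within $O(\min\{n,\sqrt{n\log k}+(\log k)/c\})$ of the optimum. When the harm is an $f$-divergence, this rate is optimal. We also characterize mechanisms that publish only the winner, for $k\ge3$ and any strictly convex leakage measure that respects post-processing. A truthful, anonymous mechanism that responds to every change of preference exists exactly when the measure is locally a multiple of relative entropy, and it must then be the exponential mechanism.**

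## I. Introduction

A differentially private system [2] is only as protective as its parameter $\epsilon$. Small values shield individuals and large values give accurate answers, so someone has to weigh the two. Kohli and Laskowski [1] proposed leaving this decision to the people in the database. Each user votes, and a *chooser mechanism* turns the votes into one value of $\epsilon$.

They require three things of a chooser. It should be *truthful*, so that nobody gains by misreporting. It should be *private*, since a request for strong protection is itself revealing. It should be *anonymous*, so that names play no part in the decision. For unrestricted preferences over at least three values, they prove that every non-constant chooser with these properties is a randomized dictatorship with phantoms. Such a chooser copies one random vote or draws from a fixed lottery. They conclude that welfare cannot be maximized, even approximately.

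Their users care about what the main system reveals. What the chooser reveals is bounded by a constraint, but it plays no part in deciding how to vote. Kohli and Laskowski mention that utilities could depend on the chooser and do not pursue the point. Yet a vote that moves the outcome further is easier to detect in the outcome. A user who minds being detected therefore pays for her influence. This leads to our question:

> *What can a truthful, private, and anonymous chooser achieve when users take their own privacy loss into account?*

We let each user report a utility for every value on the ballot. Her payoff is the expected utility of the winner, minus the harm from the evidence that the election gives about the presence of her record. We prove four results.

First, consider choosers that publish only the winning $\epsilon$. Assume that the ballot has at least three values and that leakage is measured by a strictly convex function that respects post-processing. Theorem 1 shows that a truthful, anonymous, responsive chooser exists exactly when the measure is locally a multiple of relative entropy. The chooser is then the exponential mechanism. Differential privacy and a nearly optimal choice of $\epsilon$ are consequences of this theorem rather than assumptions.

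Second, and most importantly, the dependence on relative entropy disappears if the chooser may publish a short random *receipt* along with the winner. Suppose that one $\beta$-private randomized response about her presence costs each user $c$, where $0<c\le\beta\le1$. Theorem 2 gives a single $\beta$-private chooser that is truthful for every harm function with this price. Its total regret, including the harm from the election, is at most
$$10\sqrt{n\ln k}+60\,(\ln k)/c .$$
For $f$-divergences we prove a matching lower bound, up to constants and the trivial bound $n$. Regret per user can therefore vanish exactly when $cn/\ln k\to\infty$. Even a concern for privacy that fades as the electorate grows can remove the impossibility.

Third, Theorem 3 shows that leakage can replace money exactly. Among anonymous rules on a finite set of types that are sufficiently insensitive to single votes, those implementable with receipts are precisely those implementable with payments.

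These three results evaluate privacy loss at the vote actually cast. Theorem 4 treats an observer who cannot see that vote. For Lipschitz harms, a nearly optimal $\epsilon$ is still chosen whenever users avoid strictly dominated votes, although every user then bears an additional, nearly fixed leak.

Section II reviews earlier work. Sections III and IV define choosers and users. Sections V to VII present the theorems, and Section VIII discusses their limits.

## II. Related Work

### A. Truthful and Private Mechanisms

McSherry and Talwar [3] introduce the exponential mechanism and observe that it is approximately truthful. The work closest to ours is that of Huang and Kannan [4], who make it exactly truthful by charging money. Their price can be rewritten as a multiple of the relative entropy between the outcome with and without the agent. The easy direction of Theorem 1 is their calculation, with the price read as a leak. Our contributions are the converse and a way to collect this price from users whose harm functions are unknown.

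Nissim, Smorodinsky, and Tennenholtz [5] avoid money by restricting how agents may react to the outcome, and the resulting mechanism is not private. Xiao [6], Chen et al. [7], and Nissim, Orlandi, and Smorodinsky [8] put privacy into the utility function and treat it as an obstacle to truthfulness. The mechanisms of [7] need no money for two candidates or for points on a line, but use payments for general social choice. Our assumptions differ from those of [7], [8] in two ways. We need a positive concern for privacy, where they assume only an upper bound. They also argue against costs that depend on an agent's own strategy, an objection that we address in Section VII.

Lemma 1 is related to staircase mechanisms [9], [10] and to the factorization of locally private channels through them [11]. Ghazi and Issa [12] show that a three-valued experiment dominates any one pair of neighboring output distributions with given privacy level and total variation. Our lemma realizes such an experiment for all neighboring pairs at once.

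### B. Choosing Epsilon

Hsu et al. [13] derive $\epsilon$ from the compensation that participants require. Abowd and Schmutte [14] define the socially optimal value through users' rates of substitution between privacy and accuracy. Krehbiel [15] elicits preferences over $\epsilon$ using payments. Like [1], we allow no payments.

### C. Social Choice Theory

The dictatorship theorem of [1] descends from Gibbard [16]. With money, the implementable rules are the cyclically monotone ones [17]. A leak benefits no other user, so it acts as burnt money [18], [19]. The first half of our lower bound adapts the reasoning that Hartline and Roughgarden [18] and Drexl and Kleiner [20] apply to burnt payments.

The chooser of Section VII combines quadratic voting [21] with the billboard technique of [22]. Jiao et al. [23] single out relative entropy among Bregman divergences by post-processing. Theorem 1 assumes no Bregman form, and its proof reuses the parallelogram argument of [1].

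## III. $\epsilon$ Voting Framework

### A. Voting Process

The ballot is $B=\{\epsilon_1<\dots<\epsilon_k\}$ with $k\ge2$. Nothing below uses its order. A *vote* is a vector in $\Theta=[0,1]^B$, and a *profile* $v$ is a finite list of $|v|$ votes. We write $v+\theta$ for the profile in which one more user is present and votes $\theta$. Every member of the database is counted, and a member who stays silent is assigned a constant vote.

A *chooser* $G$ publishes a pair $(z,r)$, where $z\in B$ is the winner and $r$ is a *receipt*. Formally, $G(v)$ is a strictly positive probability density on such pairs, with respect to a fixed measure. Its marginal on $B$ is the *lottery* $g(v)$. A chooser without a receipt is *plain*, and we identify it with $g$.

Let $\Delta^\circ$ be the set of lotteries with full support, and let $\delta^x$ be the unit vector at $x\in B$. We write $\operatorname{osc}\theta=\max_z\theta_z-\min_z\theta_z$. Relative entropy and total variation distance are denoted by $\mathrm{KL}$ and $\mathrm{TV}$.

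### B. Privacy and Anonymity

Two profiles are *neighbors* if they differ by adding, removing, or replacing one vote.

**Definition 1.** *A chooser is $\beta$-private if $G(v)\le e^\beta G(v')$ pointwise for all neighbors $v,v'$. It is anonymous if $G(v)$ does not depend on the order of the votes.*

The guarantee covers the receipt as well as the winner. Taking $\beta\le\lambda\epsilon_1$ gives the $(\lambda,B)$ differential privacy of [1], which allows a ratio of $e^{\lambda z}$ when $z$ wins.

**Definition 2.** *A plain chooser is $\eta$-stable if $|\ln g(v+\theta)_z-\ln g(v)_z|\le\eta$ for all $v,\theta,z$.*

An $\eta$-stable chooser is $2\eta$-private.

### C. Example Chooser Mechanisms

**Example 1.** A *degenerate* chooser ignores the votes. It leaks nothing.

**Example 2.** The *exponential chooser* with rate $\eta>0$ and prior $\mu\in\Delta^\circ$ is
$$g(v)_z\ \propto\ \mu_z\exp\Big(\eta\sum_i v_i(z)\Big).$$

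We record its standard properties [3], [4].

**Proposition 1.** *The exponential chooser is anonymous and $\eta$-stable. For $q=g(v)$ and every lottery $p$,*
$$\theta\cdot p-\tfrac1\eta\mathrm{KL}(p\|q)=\tfrac1\eta\ln\sum_zq_ze^{\eta\theta_z}-\tfrac1\eta\mathrm{KL}\big(p\,\|\,g(v+\theta)\big).\tag{1}$$
*Moreover,*
$$\sum_iv_i\cdot g(v)\ \ge\ \max_z\sum_iv_i(z)-\tfrac1\eta\ln\frac1{\min_z\mu_z}.\tag{2}$$

*Proof.* We have $\ln(g(v+\theta)_z/q_z)=\eta\theta_z-\ln\sum_xq_xe^{\eta\theta_x}$. Both terms lie in $[0,\eta]$, which gives stability. Averaging this identity under $p$ gives (1). The same calculation, with $\mu$ in place of $q$ and $s=\sum_iv_i$ in place of $\theta$, gives $s\cdot g(v)\ge\eta^{-1}\ln\sum_z\mu_ze^{\eta s_z}$. This implies (2). □

### D. Algebraic Properties of Receipts

For densities $P$ and $Q$, the *privacy loss* is the random variable $\ln(P(y)/Q(y))$ with $y\sim P$. The privacy loss of $\beta$-private randomized response is denoted by $Z_\beta$. It equals $\beta$ with probability $e^\beta/(1+e^\beta)$ and $-\beta$ otherwise.

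Our first lemma shows that one extra number on the receipt gives every privacy loss the same shape.

**Lemma 1.** *For every $\beta$-private chooser $G$ there is a $\beta$-private chooser $G^*$ with the same lottery and the following property. For all neighbors $v,v'$, the privacy loss of $G^*(v')$ against $G^*(v)$ is distributed as $Z_\beta$ with probability*
$$\frac{\mathrm{TV}(G(v'),G(v))}{\tanh(\beta/2)}$$
*and is zero otherwise. If $G$ is anonymous, so is $G^*$.*

*Proof.* Append a number $t\in[0,1)$ to the output $y$, with joint density
$$G^*(v)(y,t)=\frac{\beta}{1-e^{-\beta}}\exp\left(\beta\left\lfloor\frac{\ln G(v)(y)}{\beta}+t\right\rfloor-\beta t\right).$$
The exponent equals $\ln G(v)(y)$ minus $\beta$ times a fractional part. That fractional part is uniform on $[0,1)$ when $t$ is, so integrating out $t$ returns $G(v)(y)$.

Let $P,Q$ be the densities of $G$ at $v',v$, and let $P^*,Q^*$ be those of $G^*$. The arguments of the two floors differ by at most one, so $\ell=\ln(P^*/Q^*)$ takes values in $\{-\beta,0,\beta\}$. In particular, $G^*$ is $\beta$-private.

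The floor is monotone, so for fixed $y$ the difference $P^*-Q^*$ does not change sign as $t$ varies. Hence $\mathrm{TV}(P^*,Q^*)=\mathrm{TV}(P,Q)$. Integrating the positive and negative parts of $P^*-Q^*$ now gives
$$(1-e^{-\beta})\,P^*(\ell=\beta)=\mathrm{TV}(P,Q)=(e^\beta-1)\,P^*(\ell=-\beta).$$
The two probabilities are in the ratio $e^\beta:1$, and their sum is $\mathrm{TV}(P,Q)/\tanh(\beta/2)$. □

The second lemma lets us set the total variation. The idea is to publish a faintly biased bit whose response to an additional user always exceeds the response of the lottery. The absolute values in the total variation then have known signs.

**Lemma 2.** *Let $g$ be an anonymous, $\eta$-stable plain chooser, and suppose that $3\eta\le\gamma\le\beta/3$ and $\beta\le1$. Let $\omega$ be a random seed. Let $\sigma_\omega(v,z)\in\{-1,1\}$ and $w_\omega(v,z)\in[-\frac12,\frac12]$ be measurable in $\omega$ and independent of the order of $v$. Then there is an anonymous, $\beta$-private chooser $G$ with lottery $g$ such that*
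$$\mathrm{TV}\big(G(v+\theta),G(v)\big)=\frac\gamma8\Big(4-\sum_zg(v)_z\,\mathbb E_\omega\big[\sigma_\omega(v+\theta,z)\,w_\omega(v,z)\big]\Big).\tag{3}$$

*Proof.* Multiply $\sigma$ and $w$ by a common independent fair sign, and include this sign in $\omega$. The right side of (3) is unchanged, and now $\mathbb E_\omega w_\omega=0$.

Independently draw $z\sim g(v)$, the seed $\omega$, and a uniform $j\in\{0,1,2,3\}$. Set
$$\chi=w_\omega(v,z),\quad\sigma_\omega(v,z),\quad0,\quad1$$
according as $|v|+j\equiv0,1,2,3\pmod4$. Draw $b\in\{-1,1\}$ with probability $(1+\gamma b\chi)/2$, and publish $z$ with the receipt $(\omega,j,b)$.

Between neighbors, the log-density changes by at most
$$2\eta+\ln\frac{1+\gamma}{1-\gamma}\le\tfrac23\gamma+2.1\gamma\le\beta .$$

Let $p=g(v+\theta)$ and $q=g(v)$, and let $\chi'$ and $\chi$ be the values at these two profiles. One of $\chi,\chi'$ has absolute value $1$ and the other has absolute value at most $\frac12$. Put $m=\min(p_z,q_z)$. Since $\eta\le\frac19$,
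$$\gamma|p_z\chi'-q_z\chi|\ \ge\ 3\eta m(1-e^\eta/2)\ \ge\ m(e^\eta-1)\ \ge\ |p_z-q_z|.$$
Sum over $b$ using $|X+Y|+|X-Y|=2\max(|X|,|Y|)$. This gives
$$\mathrm{TV}\big(G(v+\theta),G(v)\big)=\frac\gamma2\sum_z\mathbb E_{\omega,j}\,|p_z\chi'-q_z\chi|.$$
In the four equally likely cases, the absolute value equals
$$p_z-q_z\sigma_\omega(v+\theta,z)w_\omega(v,z),\qquad q_z,\qquad p_z,\qquad q_z-p_zw_\omega(v+\theta,z).$$
Averaging these and summing over $z$ proves (3). □

Both lemmas apply unchanged when votes are restricted to a subset of $\Theta$.

## IV. User Model and Truthfulness

A user has a utility vector $u\in\Theta$. As in [1], $u_z$ combines her benefit and her risk from running the main system at parameter $z$. She also bears a cost $D$ for what the election reveals about the presence of her record. If she votes $\theta$ and the others vote $v$, her payoff is
$$u\cdot g(v+\theta)-D\big(G(v+\theta)\,\|\,G(v)\big).\tag{4}$$
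The two distributions compared here are those of per-instance differential privacy [24]. The payoffs of [1] correspond to $D=0$.

**Definition 3.** *A chooser is truthful for $D$ if $\theta=u$ maximizes (4) for every user, every $u$, and every $v$.*

Our main class of costs is the following.

**Definition 4.** *A harm function is a measurable, locally bounded $h:\mathbb R\to\mathbb R$ with $h(0)=0$. Its cost is $D_h(P\|Q)=\mathbb E_P\,h(\ln(P/Q))$, and its price is $\mathbb E\,h(Z_\beta)$. It is regular if $f(t)=t\,h(\ln t)$ is convex.*

The costs of regular harms are exactly the $f$-divergences. They include relative entropy, total variation, and the advantage of an adversary who acts once her evidence passes a threshold.

Different users may have different harm functions, and they do not report them. We fix $c>0$ and assume that each user's price is positive and at least $c$ times the range of her utility. Rescaling and shifting her payoff then makes her price exactly $c$ and keeps $u$ in $\Theta$. We add utilities in these units, so a fixed leak serves as the common scale that money provides elsewhere.

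**Definition 5.** *The regret of a truthful chooser with $n$ users is the supremum, over profiles $v=(u_1,\dots,u_n)$, of*
$$\max_z\sum_iu_i(z)-\sum_i\Big(u_i\cdot g(v)-D_{h_i}\big(G(v)\|G(v_{-i})\big)\Big),$$
*where $v_{-i}$ omits user $i$.*

The benchmark is a planner who knows every utility and leaks nothing.

## V. Mechanisms Without Receipts

For plain choosers we can treat costs that need not come from a harm function.

**Definition 6.** *A leakage measure is a function $D:\Delta^\circ\times\Delta^\circ\to\mathbb R$ with the following properties. It satisfies $D(q\|q)=0$ and is strictly convex in its first argument. It satisfies $D(Kp\|Kq)\le D(p\|q)$ for every stochastic map $K$ on $B$ that preserves full support.*

No differentiability is assumed. Call $g$ *responsive* if $g(v+\theta)\ne g(v+\theta')$ whenever $\theta-\theta'$ is not a constant vector.

**Theorem 1.** *Let $k\ge3$ and let $D$ be a leakage measure. A plain chooser $g$ is truthful for $D$, anonymous, and responsive if and only if there is an $a>0$ such that*

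1. *$D(p\|q)=a\,\mathrm{KL}(p\|q)$ whenever $\operatorname{osc}\ln(p/q)\le1/a$, and*
2. *$g$ is an exponential chooser with rate $1/a$.*

*Proof.* ($\Longleftarrow$) The formula for $g$ shows that it is anonymous and responsive. Let $q=g(v)$. Every vote $\theta$ produces a lottery $p=g(v+\theta)$ with $\operatorname{osc}\ln(p/q)\le1/a$, so the payoff is $u\cdot p-a\,\mathrm{KL}(p\|q)$. By (1), this is a term independent of $\theta$ minus $a\,\mathrm{KL}(p\|g(v+u))$. It is maximized at $\theta=u$.

($\Longrightarrow$) See Appendix A. □

By Proposition 1, every such chooser is $(2/a)$-private. The expected total utility of its winner is within $a\ln(1/\min_z\mu_z)$ of the maximum, however many users there are.

Relative entropy fits the additive form (4) particularly well. By the chain rule, the expected privacy loss of the whole system is that of the chooser plus the average loss of the main system at the chosen $z$. The second term is the one that belongs in $u$.

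Theorem 1 is also an impossibility result. If users measure leakage by $\chi^2$ divergence, squared Hellinger distance, or reversed relative entropy, then no plain chooser is truthful, anonymous, and responsive. Even for relative entropy, the designer cannot pick the rate. Receipts remove both restrictions.

## VI. Mechanisms With Receipts

**Theorem 2.** *Let $n,k\ge2$ and $0<c\le\beta\le1$.*

*(a) There is an anonymous, $\beta$-private chooser that is truthful for every harm function of price $c$. With $n$ users, each having any such harm function, its regret is at most*
$$10\sqrt{n\ln k}+\frac{60\ln k}{c}.$$

*(b) Suppose that all users share a regular harm function of price $c$. Every $\beta$-private chooser that is truthful for it has regret at least*
$$C_0\min\Big\{n,\ \sqrt{n\ln k}+\frac{\ln k}{c}\Big\},$$
*where $C_0>0$ is an absolute constant. For price zero, the bound is $C_0n$.*

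*Proof.* (a) Set
$$\eta=\min\Big\{\frac15\sqrt{\frac{\ln k}{n}},\ \frac c{60}\Big\},\qquad\kappa=\frac{\tanh(\beta/2)}c,\qquad\gamma=40\kappa\eta .$$
Since $c\le\beta\le1$, we have $0.46\le\kappa\le\beta/(2c)$. Hence $3\eta\le\gamma\le\beta/3$. Let $g$ be the exponential chooser with rate $\eta$ and uniform prior.

Define two functions of period $4$ by their values on $[-2,2)$:
$$S(x)=\begin{cases}1&x\ge0\\-1&x<0,\end{cases}\qquad W(x)=\begin{cases}\frac25\,xe^{-\eta x}&|x|\le1\\0&\text{otherwise.}\end{cases}$$
Then $|W|\le\frac12$. Take $\omega$ uniform on $[0,4)$, and put
$$\sigma_\omega(v,z)=S\big(\omega+\eta^{-1}\ln g(v)_z\big),\qquad w_\omega(v,z)=W\big(\omega+\eta^{-1}\ln g(v)_z\big).$$
Apply Lemma 2 to obtain $G$, and then Lemma 1 to obtain $G^*$. The chooser $G^*$ is anonymous and $\beta$-private, and its lottery is $g$. By Lemma 1, every harm function $h$ of price $c$ satisfies
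$$D_h\big(G^*(v+\theta)\,\|\,G^*(v)\big)=\frac1\kappa\,\mathrm{TV}\big(G(v+\theta),G(v)\big).\tag{5}$$

We now evaluate this cost. Let $p=g(v+\theta)$, $q=g(v)$, and $d_z=\eta^{-1}\ln(p_z/q_z)$. Stability gives $|d_z|\le1$. Because $\omega$ is uniform over a period, the expectation in (3) equals $F(d_z)$, where
$$F(d)=\frac14\int_{-1}^1\operatorname{sgn}(x+d)\,W(x)\,dx .$$
With $\psi(\ell)=\ell e^\ell-e^\ell+1$, we have for $|d|\le1$
$$F(d)-F(0)=\frac12\int_{-d}^0W(x)\,dx=-\frac15\int_0^dxe^{\eta x}\,dx=-\frac{\psi(\eta d)}{5\eta^2}.$$
Also $\sum_zq_z\psi(\ln(p_z/q_z))=\mathrm{KL}(p\|q)$. Substituting into (3) and (5), and using $\gamma/(8\kappa)=5\eta$, we obtain
$$D_h\big(G^*(v+\theta)\,\|\,G^*(v)\big)=5\eta\big(4-F(0)\big)+\frac1\eta\,\mathrm{KL}(p\|q).\tag{6}$$

Thus every user pays a constant plus $\eta^{-1}\mathrm{KL}(p\|q)$, whatever her harm function. By (1), her payoff is a term independent of $\theta$ minus $\eta^{-1}\mathrm{KL}(p\|g(v+u))$. This proves truthfulness.

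Since $|F|\le\frac12$, equations (3) and (5) bound each user's cost by $25\eta$. Together with (2), the regret is at most
$$\frac{\ln k}\eta+25n\eta\ \le\ 10\sqrt{n\ln k}+\frac{60\ln k}{c}.$$

(b) See Appendix B. □

A degenerate chooser has regret at most $n$, so for regular harms the two parts determine the optimal regret up to a constant factor. In particular, knowing the users' harm function would improve the regret by at most a constant factor.

The chooser in part (a) is private and truthful at every electorate size, since $n$ is used only to tune $\eta$. The true utility is the unique best vote, up to an additive constant. A user's privacy loss is exactly zero except with probability at most $25\eta/c\le(5/c)\sqrt{(\ln k)/n}$.

The same lemmas apply to objectives other than welfare. Restrict votes and utilities to a finite set $T\subset\Theta$. Say that $g$ is *implementable with money* if there are real numbers $\pi(\theta,v)$ such that $\theta=u$ always maximizes $u\cdot g(v+\theta)-\pi(\theta,v)$.

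**Theorem 3.** *Let $0<c\le\beta\le1$. Let $g$ be an anonymous, $\eta$-stable plain chooser on votes from $T$, where $0<\eta\le c/(24|T|)$. Then $g$ is the lottery of an anonymous, $\beta$-private chooser that is truthful for all harm functions of price $c$ if and only if $g$ is implementable with money.*

*Proof.* ($\Longleftarrow$) Since $g$ is anonymous, we may take $\pi(\theta,v)$ to be independent of the order of $v$. Shift the payments so that $\min_\theta\pi(\theta,v)=0$. Stability gives $\mathrm{TV}(g(v+\theta),g(v))\le\eta$, so the incentive constraints give
$$\pi(\theta,v)-\pi(\theta',v)\le\theta\cdot\big(g(v+\theta)-g(v+\theta')\big)\le2\eta .$$
Hence $0\le\pi\le2\eta$.

Draw $\omega$ uniformly from $T$, and let $n_\omega(v)$ be the number of votes equal to $\omega$. Put
$$\sigma_\omega(v,z)=(-1)^{n_\omega(v)},\qquad w_\omega(v,z)=(-1)^{n_\omega(v)}\,\frac{\pi(\omega,v)}{4\eta}.$$
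Adding $\theta$ flips the sign only when $\omega=\theta$. The expectation in (3) is therefore
$$\frac{1}{4\eta|T|}\Big(\sum_{\omega\in T}\pi(\omega,v)-2\pi(\theta,v)\Big).$$
Take $\kappa$ as before and $\gamma=16\kappa\eta|T|$, which lies in $[3\eta,\beta/3]$. Apply Lemmas 2 and 1. By (3) and (5), the cost of voting $\theta$ is $\pi(\theta,v)$ plus a term that depends only on $v$. The chooser is therefore truthful.

($\Longrightarrow$) Fix one harm function of price $c$, and use its costs as payments. □

## VII. Mechanisms Against Uninformed Observers

In (4), the test for a user's presence is tailored to the vote she casts. An observer who cannot see the vote must use the same test however she votes [7], [8]. He may also know little about the other users. We now allow for such an observer.

Fix a finite population, some of whom are members. The observer has an arbitrary prior over the other people's records and over the vote that user $i$ would cast. Under this prior, her membership is independent of both. On seeing the output $y$, he obtains the evidence
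$$\ell(y)=\ln\frac{\mathbb P(y\mid i\text{ is a member})}{\mathbb P(y\mid i\text{ is not})}.$$
Her payoff is the expectation of $u_z-h(\ell(y))$. Her vote changes the distribution of $y$ but not the function $\ell$.

Let $0<\beta\le1$ and $\gamma=\beta/4$. We assume that each user's payoff is scaled so that $u\in\Theta$, the function $h$ is $L$-Lipschitz, and
$$h(\ln(1+\gamma))-h(\ln(1-\gamma))=2\bar c$$
for common constants $L,\bar c>0$. Harm functions and observers may differ between users.

The *quadratic chooser* draws $z$ and $z'$ independently from the exponential chooser with rate $\eta$ and uniform prior. The winner is $z$. The receipt contains $z'$ and one sign $b_j$ for each person $j$, drawn independently given $z,z'$. A non-member's sign is fair. For a member who voted $\theta$, the sign has mean
$$\gamma+\rho\,(\theta_z-\theta_{z'})^2,\qquad\text{where }\rho=\frac{\eta}{4\bar c}.$$
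The signs carry names, but the lottery over $B$ is anonymous.

**Theorem 4.** *Let $0<\eta\le\beta\min\{1/60,\bar c/3\}$. The quadratic chooser is $\beta$-private. There is an $A>0$, depending only on $L$ and $\bar c$, such that the following hold for all observers as above.*

*(a) Every vote $\theta$ that is not strictly dominated satisfies $\operatorname{osc}(\theta-u)\le(k-1)A\eta$. If all $n$ members cast such votes, then*
$$\mathbb E\sum_iu_i(z)\ \ge\ \max_x\sum_iu_i(x)-\frac{\ln k}\eta-n(k-1)A\eta .$$

*(b) If the entries of utilities and votes are restricted to a common grid of spacing at least $3A\eta$, then truthful voting is a dominant strategy. Under truthful voting, the last term in (a) can be dropped.*

*Proof.* Given $z,z'$, the other people's signs do not depend on user $i$. Her own sign has mean between $0$ and $\gamma+\rho\le\beta/3$. Between neighbors, the log-probability of an output therefore changes by at most $4\eta+2.1\beta/3\le\beta$.

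For any records of the others and any vote of hers, the log-likelihood ratio for her membership is within $2\eta+2\rho$ of $\ln(1+\gamma b_i)$. Averaging over the prior preserves this bound, so
$$\ell(y)=\ln(1+\gamma b_i)+O(\eta).$$
Here and below, implied constants depend only on $L$ and $\bar c$.

Fix the actual records of the others. Let $h^b_{zz'}$ be her expected harm given $z$, $z'$, and $b_i=b$. It does not depend on her vote, and it equals $h(\ln(1+\gamma b))+O(\eta)$. Put
$$H_{zz'}=\tfrac12\sum_b(1+\gamma b)\,h^b_{zz'},\qquad J_{zz'}=\tfrac12\big(h^{1}_{zz'}-h^{-1}_{zz'}\big).$$
With $p=g(v+\theta)$, her payoff is
$$U(\theta)=u\cdot p-\sum_{z,z'}p_zp_{z'}C_{zz'},\qquad C_{zz'}=H_{zz'}+\rho J_{zz'}(\theta_z-\theta_{z'})^2 .$$
We may symmetrize $H$ and $J$ without changing $U$. We have $J_{zz'}=\bar c+O(\eta)$, and any two entries of $C$ differ by $O(\eta)$.

Write $e=\theta-u$. Differentiating with $\partial p_z/\partial\theta_x=\eta p_z(\delta^x_z-p_x)$ gives
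$$\frac{\partial U}{\partial\theta_x}=\eta\sum_{x'}p_xp_{x'}\big[-(e_x-e_{x'})+\xi_{xx'}\big],\tag{7}$$
where
$$\xi_{xx'}=-2\sum_zp_z(C_{xz}-C_{x'z})-\Big(\frac{J_{xx'}}{\bar c}-1\Big)(\theta_x-\theta_{x'}).$$
The array $\xi$ is antisymmetric, and $|\xi_{xx'}|\le A\eta$ for a suitable $A$.

(a) Suppose that $\operatorname{osc}e>(k-1)A\eta$. Then two consecutive values among the sorted entries of $e$ differ by more than $A\eta$. Let $X$ be the set of coordinates above this gap. When (7) is summed over $x\in X$, the pairs inside $X$ cancel and all remaining terms are negative. The sum over the complement is the negative of this.

Hence lowering $\theta$ uniformly on $X$, or raising it uniformly off $X$, strictly increases the payoff for as long as the gap exceeds $A\eta$. This holds whatever the others do. Either $e>0$ on $X$ or $e<0$ off $X$, so one of the two moves is feasible in $\Theta$. Thus $\theta$ is strictly dominated.

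If no member casts a strictly dominated vote, then $\operatorname{osc}\sum_i(v_i-u_i)\le n(k-1)A\eta$. The welfare bound follows from (2).

(b) Integrate (7) along the segment $u+te$ for $0\le t\le1$. Each product $p_xp_{x'}$ stays within a factor $\exp(4\eta)$ of its initial value. With $\Delta=|e_x-e_{x'}|$, the pair $\{x,x'\}$ contributes to $U(\theta)-U(u)$ at most $\eta$ times that initial value times
$$\Delta\Big(A\eta\exp(4\eta)-\frac\Delta2\exp(-4\eta)\Big).$$
On the grid, either $\Delta=0$ or $\Delta\ge3A\eta$. Since $\exp(8\eta)<3/2$, no pair contributes a positive amount. Truthful voting is therefore dominant, and (2) gives the welfare bound. □

For fixed $\beta,L,\bar c$ and large $n$, taking $\eta=\sqrt{(\ln k)/(nk)}$ makes the loss in part (a) $O(\sqrt{nk\ln k})$. Unlike Theorem 2, this bound concerns only the utility of the winner. Each member also bears the harm from her sign, and that harm does not vanish as $n$ grows.

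## VIII. Discussion

The impossibility of approximating welfare in $\epsilon$ voting depends on users who care about leaks from the main system and ignore leaks from the vote. Once they care about both, the chooser can charge for influence. If it publishes only the winner, Theorem 1 leaves one leakage measure and one family of responsive mechanisms. With a receipt, one mechanism serves every harm function of a given price and attains the optimal regret.

Several limits should be kept in view. Payoffs are additive, and the designer needs a lower bound on how much users mind a leak relative to their stake in $\epsilon$. Welfare is measured in units of privacy, so a user who finds leaks very costly has less influence for a given stake. Whether this is fair to vulnerable groups is a question our theorems do not answer.

Receipts also release more than the winner alone would, although they stay within the budget $\beta$. Even a silent member bears the constant term in (6), and we have taken membership in the database as given.

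Two questions remain open. We do not know whether the rate of Theorem 2 can be attained with exact truthfulness on all of $\Theta$ against the observers of Section VII. We also do not know which plain choosers are truthful when responsiveness is dropped.

## Appendix A: Proof of the ($\Longrightarrow$) Direction of Theorem 1

**Step 1: Show that each user obtains her favorite among all lotteries.**

Fix $v$, let $q=g(v)$, and call $\{g(v+\theta):\theta\in\Theta\}$ the *menu*. Take $\theta\in(0,1)^B$ and let $p=g(v+\theta)$. Let $\xi$ be a subgradient of $D(\cdot\|q)$ at $p$. For small $t>0$, the vector $\theta_t=(1-t)\theta+t\xi$ lies in $\Theta$. Its payoff from a lottery $p'$ is
$$(1-t)\big[\theta\cdot p'-D(p'\|q)\big]+t\big[\xi\cdot p'-D(p'\|q)\big].$$
By truthfulness, $p$ maximizes the first bracket over the menu. By strict convexity, $p$ is the only maximizer of the second bracket over $\Delta^\circ$. Truthfulness for $\theta_t$ therefore forces $g(v+\theta_t)=p$, and responsiveness implies that $\xi-\theta$ is constant.

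So $\theta$ is the only subgradient at $p$, up to constants. In particular, $p$ maximizes $\theta\cdot p'-D(p'\|q)$ over all of $\Delta^\circ$. The supremum over the menu and the supremum over $\Delta^\circ$ are both Lipschitz in $\theta$, so they agree on the boundary of $\Theta$ as well. Thus for every $\theta\in\Theta$,
$$g(v+\theta)=T_\theta q:=\operatorname*{argmax}_{p'\in\Delta^\circ}\big[\theta\cdot p'-D(p'\|q)\big].$$
The maximizer is unique and is unchanged when a constant is added to $\theta$. From now on we regard votes as elements of $V=\mathbb R^B/\text{constants}$ with oscillation at most one.

The map $\theta\mapsto T_\theta q$ is continuous. Indeed, the objective for $\theta$ is continuous and strictly concave, so on a small sphere around $T_\theta q$ it falls short of its maximum by a fixed amount. By concavity, the same holds outside the sphere. If $\theta'\to\theta$, the objective for $\theta$ evaluated at $T_{\theta'}q$ tends to the maximum, so $T_{\theta'}q$ eventually lies inside the sphere.

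Let $R$ be the range of $g$. Each $T_\theta$ maps $R$ into $R$. By anonymity, these maps commute.

**Step 2: Show that $\theta_x\ge\theta_y$ implies $p_x/q_x\ge p_y/q_y$, where $p=T_\theta q$.**

Let $K$ merge $x$ and $y$ and then split their mass in the proportion $q_x:q_y$. Then $Kq=q$, so $D(Kp\|q)\le D(p\|q)$. If $p_x/q_x<p_y/q_y$, then $Kp$ is obtained from $p$ by moving positive mass from $y$ to $x$. It would be a second maximizer, which is impossible.

In particular, equal entries of $\theta$ give equal ratios, and $T_0q=q$.

**Step 3: Show that the effect of a vote on log-probabilities does not depend on the other votes.**

Identify $q\in\Delta^\circ$ with $\ln q\in V$, and define the effect
$$E(\theta,q)=\ln T_\theta q-\ln q\ \in V .$$
By Step 2, for $|t|\le1$ we have $E(t\delta^x,q)=a_x(t,q)\,\delta^x$ for a scalar $a_x(t,q)$. This scalar is continuous in $t$. By Step 2 and responsiveness, it has the same sign as $t$. Its values therefore fill an interval $I_x(q)$ with $0$ in its interior.

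For $x\ne y$ and $q\in R$, commutativity gives
$$a_y(s,q)\,\delta^y+a_x(t,T_{s\delta^y}q)\,\delta^x=a_x(t,q)\,\delta^x+a_y(s,T_{t\delta^x}q)\,\delta^y .$$
Because $k\ge3$, the vectors $\delta^x$ and $\delta^y$ are linearly independent in $V$. Hence
$$a_x(t,T_{s\delta^y}q)=a_x(t,q).\tag{8}$$

Fix $x$ and $q\in R$, and apply one vote in each direction $\delta^y$ with $y\ne x$. By (8), we can reach every point
$$\ln q+\sum_{y\ne x}b_y\delta^y,\qquad b_y\in I_y(q),$$
and $a_x(t,\cdot)$ has the same value at all of them. These points form a neighborhood of $\ln q$, since the $\delta^y$ with $y\ne x$ are a basis of $V$. So $a_x(t,\cdot)$ is locally constant on $R$.

The paths $s\mapsto T_{s\theta}q$ for $0\le s\le1$ connect every point of $R$ to $g(\emptyset)$. Hence $a_x(t,\cdot)$ is constant on $R$, and each $T_{t\delta^x}$ is a translation. These maps include all sufficiently small translations, of either sign, along every $\delta^x$. Their compositions give every translation of $V$, so $R=\Delta^\circ$.

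Every $T_\theta$ commutes with all translations and is therefore a translation. We may write $E(\theta,q)=E(\theta)$.

**Step 4: Deduce that $g$ is an exponential chooser.**

Adding the optimality inequalities for $\theta$ and $\theta'$ gives
$$(\theta-\theta')\cdot(T_\theta q-T_{\theta'}q)\ge0\qquad\text{for all }q\in\Delta^\circ .$$
Let $q$ tend to the uniform lottery on $\{x,y\}$. Then $T_\theta q$ tends to the lottery on $\{x,y\}$ with log-odds $E_x(\theta)-E_y(\theta)$. It follows that
$$\theta_x-\theta_y>\theta'_x-\theta'_y\quad\Longrightarrow\quad E_x(\theta)-E_y(\theta)\ge E_x(\theta')-E_y(\theta').$$
Suppose that $\theta$ and $\theta'$ have oscillation less than one and that $\theta_x-\theta_y=\theta'_x-\theta'_y$. Perturbing $\theta_x$ in both directions and using continuity shows that the two log-odds are equal. For such votes, then,
$$E_x(\theta)-E_y(\theta)=\varphi_{xy}(\theta_x-\theta_y),$$
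where $\varphi_{xy}$ is continuous and nondecreasing on $(-1,1)$ and vanishes at $0$.

For distinct $x,y,z$ and $|s|,|t|,|s+t|<1$, we obtain
$$\varphi_{xy}(s)+\varphi_{yz}(t)=\varphi_{xz}(s+t).$$
Setting $t=0$ or $s=0$ shows that changing either index leaves the function unchanged. All the $\varphi_{xy}$ are therefore one function. It is continuous and additive on $(-1,1)$, hence linear, and responsiveness makes its slope positive. Call the slope $1/a$.

Thus $(T_\theta q)_z\propto q_ze^{\theta_z/a}$, and by continuity this holds for every vote. Adding the votes one at a time shows that $g$ is the exponential chooser with rate $1/a$ and prior $g(\emptyset)$.

**Step 5: Identify the leakage measure.**

Fix $q\in\Delta^\circ=R$. The set of $p$ with $\operatorname{osc}\ln(p/q)<1/a$ is convex, relatively open, and contains $q$. Each such $p$ equals $T_\theta q$ for a $\theta\in(0,1)^B$ that differs from $a\ln(p/q)$ by a constant.

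By Step 1, this is the only subgradient of $D(\cdot\|q)$ at $p$, up to constants. A convex function with a unique subgradient is differentiable there. Hence $D(\cdot\|q)$ and $a\,\mathrm{KL}(\cdot\|q)$ have the same gradient along the simplex throughout this set. Both vanish at $q$, so they agree on the set, and by continuity on its closure. □

## Appendix B: Proof of Theorem 2(b)

**Step 1: Show that every cost lies in $[0,c]$.**

We have $D_h(P\|Q)=\mathbb E_Qf(P/Q)$, with $f$ convex and $f(1)=0$. Jensen's inequality gives $D_h\ge0$. For neighbors, $P/Q$ lies in $[e^{-\beta},e^\beta]$ and has mean one under $Q$. Bounding $f$ by its chord over this interval gives
$$D_h\le\frac{f(e^\beta)+e^\beta f(e^{-\beta})}{1+e^\beta}=c .$$

**Step 2: Bound the effect of intensity.**

Take positive integers $M\le\log_2k$ and $m$ with $2mM\le n$. Choose $s_1,\dots,s_M\in\{-1,1\}^B$ so that $z\mapsto(s_1(z),\dots,s_M(z))$ maps $B$ onto $\{-1,1\}^M$. We think of these vectors as $M$ binary issues.

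For each issue $j$, give $m$ users the direction $d=s_j$ and $m$ users the direction $d=-s_j$. A user with direction $d$ and intensity $r\in\{\frac12,1\}$ has utility $u=(1+rd)/2$. Any remaining users have constant utility $\frac12$, and their costs only add to the regret. We subtract $\frac12$ from all utilities below.

Fix one user with a direction, and fix the votes of the others. Put $x=d\cdot g/2$, so that her expected utility is $rx$. Let $x_H,D_H$ be the values of $x$ and of her cost when she reports high intensity, and let $x_L,D_L$ be the values for low intensity. Truthfulness gives
$$\tfrac12(x_H-x_L)\le D_H-D_L\le x_H-x_L .$$
With Step 1, this yields
$$0\le x_H-x_L\le2D_H\le2c.\tag{9}$$

**Step 3: Show that the regret is at least $M\sqrt m/10$.**

Choose all intensities independently and uniformly. By (9), a user's payoff averaged over her own intensity is at most
$$\tfrac12\Big(\tfrac12x_L+x_H-\tfrac12(x_H-x_L)\Big)=\tfrac12x_L+\tfrac14x_H\le\tfrac34\cdot\tfrac{x_L+x_H}2 .$$
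The expected total payoff is therefore at most $\frac34\,\mathbb E\sum_ix_i$. This is zero, because the directions sum to zero.

The benchmark can decide each issue separately. On each issue it earns $|X|/8$, where $X$ is a sum of $2m$ independent fair signs. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{2m/3}.$$
Some profile therefore has regret at least $\frac M8\sqrt{2m/3}\ge M\sqrt m/10$.

**Step 4: Show that the regret is at least $mM/8$ when $mc\le1/8$.**

Draw independent fair signs $\alpha_1,\dots,\alpha_M$. On issue $j$, give high intensity to the users with direction $\alpha_js_j$ and low intensity to the others. Total utility is then $\frac m4\sum_j\alpha_js_j$, whose maximum over $B$ is $mM/4$.

Flipping $\alpha_j$ changes $2m$ intensities. By (9), each change moves $s_j\cdot g$ by at most $4c$. Hence $\mathbb E[\alpha_j\,s_j\cdot g]\le4mc\le\frac12$. Costs are nonnegative, so the expected regret is at least $mM/8$.

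**Step 5: Choose the parameters.**

Let $k_0=\lfloor\log_2k\rfloor$, which is at least $\frac12\ln k$. Set $M=\min\{k_0,\lfloor n/2\rfloor\}$ and $m_0=\lfloor n/(2M)\rfloor$. Then $m_0M\ge n/4$ and $M\ge\min\{k_0,n/3\}$. Step 3 with $m=m_0$ gives regret at least
$$\frac{\sqrt{Mn}}{20}\ \ge\ \frac1{35}\min\big\{n,\sqrt{nk_0}\big\}.\tag{10}$$

Suppose that $c\le\frac18$. Apply Step 4 with $m=\min\{m_0,\lfloor1/(8c)\rfloor\}$, taking $m=m_0$ if $c=0$. If $m=m_0$, the regret is at least $n/32$. Otherwise $m_0\ge2$, so $M=k_0$. Then $m\ge1/(16c)$, and the regret is at least $k_0/(128c)$.

If $c>\frac18$, then $\min\{n,k_0/c\}\le8\min\{n,\sqrt{nk_0}\}$, and (10) applies.

In every case, the regret is at least an absolute constant times each of $\min\{n,\sqrt{n\ln k}\}$ and $\min\{n,(\ln k)/c\}$. The sum of these two quantities is at least $\min\{n,\sqrt{n\ln k}+(\ln k)/c\}$, which completes the proof. □
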